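# ORTHOGONAL RANK-TWO TENSOR APPROXIMATION: A SHORT PROOF THAT THE MODIFIED POWER METHOD CONVERGES OR COLLAPSES, AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chu proposed a high-order power method for orthogonal rank-two approximation and asserted that its iterates converge for every tensor and every starting point. The assertion is false for every order $k\ge3$, even when the method never divides by zero. This paper gives a short proof of a corrected theorem. For every real tensor, a run without division by zero converges to a stationary point unless it collapses, meaning that the area spanned by the two vectors to be orthogonalized tends to zero. Collapse is impossible for matrices, and impossible once an iterate improves on the best rank-one approximation. For almost every tensor, the approximating tensors converge along every run without division by zero.

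**Key words.** orthogonal low rank approximation, high-order power method, alternating least squares, Łojasiewicz inequality, counterexample

**AMS subject classifications.** 15A69, 65K05, 90C26

## 1. Introduction

A real tensor of order $k\ge2$ is an array $T\in\mathbb R^{I_1\times\cdots\times I_k}$. It has rank one if it is an outer product $u^{(1)}\otimes\cdots\otimes u^{(k)}$ of nonzero vectors, called its components. A nearest sum of two rank-one tensors need not exist [4]. It does exist when the two terms are required to have perpendicular components in one mode. Wang and Chu [8] compute such approximations by adding an explicit orthogonalization to the high-order power method. Their main theorem asserts that the iterates converge from any starting point.

That theorem cannot be proved as stated, because it is false (Theorem 5.1). The argument in [8] has two gaps. First, it claims that stationary points are isolated, although for the $2\times2$ identity matrix every orthonormal basis yields a best approximation. Second, it passes to the limit in the orthogonalization, which can be discontinuous where its two input vectors are dependent. The first gap can be bypassed, but the second forces a change in the statement.

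Related methods have been analyzed since. Uschmajew [7] proved convergence of the rank-one method by the Łojasiewicz inequality. For a method that orthogonalizes by polar decomposition, Wang, Chu and Yu [9] treated almost all tensors. The closest work is that of Yang [11], who proved convergence of a polar method when certain matrices have full column rank at one limit point. Our condition is of the same kind, as is that of Xu [10] for Tucker approximation. The unconditional theorems in [11, 12] concern algorithms altered by proximal terms. The proofs in [11, 12] rely on an error bound for the polar step, and [11] also introduces an objective with auxiliary variables.

Our aim is a short proof for the unaltered method of [8]. It uses no estimate of how far the orthogonal step moves, no auxiliary variables, and no genericity or isolation of stationary points. We weight the displacement of each rank-one term by its coefficient. The weighted displacements of the unconstrained components are then summable without any rank assumption, and the theorem follows by tracking one area. The only substantial result quoted in this proof is the classical Łojasiewicz gradient inequality, which [8] also invokes.

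Several ingredients are borrowed. The gain of a power step, and the plan of treating the unconstrained components first, come from [8]. Bounding the gradient by the next sweep follows [7], and the summation argument is standard [1, 2]. Zhu and Li [13] also measure progress in only one block of variables. The optimality of the orthogonal step is equivalent to a projection formula of Bauschke, Lal and Wang [3]. We prove each of these in the form needed. To our knowledge, the weighted form of the argument and the counterexample are new.

Section 2 describes the method, Section 3 proves ascent, and Section 4 proves the corrected theorem. Section 5, which that proof does not use, contains the counterexample and the result for almost all tensors.

## 2. Orthogonal rank-2 approximation

Let $\mathcal M$ be the set of lists $U=(u_i^{(\ell)})$ of unit vectors $u_i^{(\ell)}\in\mathbb R^{I_\ell}$, $i=1,2$, $\ell=1,\dots,k$, with $u_1^{(k)}\perp u_2^{(k)}$. It is a compact real analytic manifold, being a product of spheres and the manifold of orthonormal pairs. Put
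$$H_i=u_i^{(1)}\otimes\cdots\otimes u_i^{(k)},\qquad \lambda_i=\langle T,H_i\rangle,\qquad \phi(U)=\lambda_1^2+\lambda_2^2 .$$
All norms are Euclidean (Frobenius). Since $H_1,H_2$ are orthonormal, the approximation $X=\lambda_1H_1+\lambda_2H_2$ has squared error $\|T\|^2-\phi(U)$. The task is therefore to maximize $\phi$. A point is *stationary* if the gradient $\operatorname{grad}\phi$ along $\mathcal M$ vanishes there.

Positive scaling of $T$ does not affect the iterates below, so we take $\|T\|=1$ in Sections 2–4.

### 2.1. Contractions

Let $g_i^{(\ell)}(U)\in\mathbb R^{I_\ell}$ be the contraction of $T$ with all components of $H_i$ except the $\ell$th, so that $\lambda_i=\langle g_i^{(\ell)},u_i^{(\ell)}\rangle$. The Cauchy–Schwarz inequality, applied while changing one component at a time, gives
$$\|g_i^{(\ell)}(U)\|\le1,\qquad \|g_i^{(\ell)}(U)-g_i^{(\ell)}(\tilde U)\|\le\sum_{j\ne\ell}\|u_i^{(j)}-\tilde u_i^{(j)}\|. \tag{2.1}$$

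### 2.2. The iteration

**Algorithm 1** (Wang and Chu [8]). Starting from $U_0\in\mathcal M$, repeat the following sweep, always using the newest components.

1. *Power steps.* For $\ell=1,\dots,k-1$ and $i=1,2$, replace $u_i^{(\ell)}$ by $g_i^{(\ell)}/\|g_i^{(\ell)}\|$.
2. *Orthogonal step.* With $v_i=g_i^{(k)}$, set
$$t=\frac{2\langle v_1,v_2\rangle}{\|v_1\|^2+\|v_2\|^2+\|v_1+v_2\|\,\|v_1-v_2\|},\qquad u_1^{(k)}=\frac{v_1-tv_2}{\|v_1-tv_2\|},\qquad u_2^{(k)}=\frac{v_2-tv_1}{\|v_2-tv_1\|}.$$

As in [8], $t$ is the root in $[-1,1]$ of the equation $\langle v_1-tv_2,\,v_2-tv_1\rangle=0$. The orthogonal mode in [8] may be any mode $s$. Discarding the updates of the first $s$ modes and renumbering cyclically reduces this to $s=k$.

Nonzero orthogonal vectors are independent. Hence the orthogonal step is defined exactly when $v_1,v_2$ are independent. In that case $|t|<1$, and the step is continuous in $(v_1,v_2)$.

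A run is *admissible* if it never divides by zero. Only such runs produce an infinite sequence. A subscript $p$ marks a quantity at the end of sweep $p$. Let $\Delta=\|v_1\wedge v_2\|$ be the area of the parallelogram spanned by $v_1,v_2$. We say that the run *collapses* if $\Delta_p\to0$.

## 3. Convergence of objective values

We first show that the orthogonal step solves its subproblem exactly.

**Lemma 3.1.** *When it is defined, the orthogonal step maximizes $\phi$ over all orthonormal pairs in mode $k$. Afterwards $\lambda_1,\lambda_2>0$, and the vectors $y_i=\lambda_iu_i^{(k)}$ satisfy*
$$v_1=y_1+ty_2,\qquad v_2=y_2+ty_1,\qquad \Delta=(1-t^2)\lambda_1\lambda_2 . \tag{3.1}$$

*Proof.* The first two equations are solved by $y_1=(v_1-tv_2)/(1-t^2)$ and $y_2=(v_2-tv_1)/(1-t^2)$. These are positive multiples of the orthonormal vectors $u_i^{(k)}$. Thus $\lambda_i=\langle v_i,u_i^{(k)}\rangle=\|y_i\|>0$, and (3.1) follows.

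Given any orthonormal pair $w_1,w_2$, write $\langle v_i,w_i\rangle w_i=y_i+h_i$. Orthogonality gives $\langle y_2,h_1\rangle+\langle y_1,h_2\rangle=-\langle h_1,h_2\rangle$. Therefore
$$\sum_i\big(\lambda_i^2-\langle v_i,w_i\rangle^2\big)=\sum_i\big(\|v_i-y_i-h_i\|^2-\|v_i-y_i\|^2\big)=\|h_1\|^2+\|h_2\|^2+2t\langle h_1,h_2\rangle\ge0 .\qquad\square$$

For the remaining lemmas, fix an admissible run. We measure a sweep by
$$\delta_{i,p}=\sum_{\ell<k}\|u_{i,p+1}^{(\ell)}-u_{i,p}^{(\ell)}\|,\qquad d_p=\lambda_{1,p}\,\delta_{1,p}+\lambda_{2,p}\,\delta_{2,p}\qquad(p\ge1).$$
The motion in mode $k$ is deliberately left out.

**Lemma 3.2.** *The values $\phi(U_p)$ are nondecreasing and have a limit $\phi_*$. For $p\ge1$,*
$$\phi(U_{p+1})-\phi(U_p)\ge \frac{d_p^2}{2k}. \tag{3.2}$$

*Proof.* A power step on $H_i$ replaces a component $u$ by $u'=g/\|g\|$. It changes the coefficient of $H_i$ from $\lambda=\langle g,u\rangle$ to $\lambda'=\|g\|\ge|\lambda|$ and leaves the other coefficient alone. Together with Lemma 3.1 and $\phi\le1$, this proves the first claim.

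In the sweep starting at $U_p$, $p\ge1$, we have $\lambda'\ge\lambda\ge\lambda_{i,p}>0$ and $\lambda'-\lambda=\frac12\lambda'\|u'-u\|^2$. Hence
$$\lambda'^2-\lambda^2\ge\lambda_{i,p}^2\|u'-u\|^2 .$$
Sum over the $2(k-1)$ power steps and apply the Cauchy–Schwarz inequality. The orthogonal step can only add to the gain. $\square$

## 4. Convergence of iterates

Lemma 3.2 shows that $\sum d_p^2$ is finite. To control the iterates we need the same for $\sum d_p$.

### 4.1. Preparatory lemmas

The weights in $d_p$ are the ones that occur in the gradient of $\phi$.

**Lemma 4.1.** *For $p\ge1$, $\|\operatorname{grad}\phi(U_p)\|\le2k\,d_p$.*

*Proof.* The mode-$k$ part of the gradient vanishes by Lemma 3.1. For $\ell<k$, the part belonging to $u=u_{i,p}^{(\ell)}$ is $2\lambda_{i,p}Pg_i^{(\ell)}(U_p)$, where $P$ projects orthogonally onto $u^\perp$. Let $u'=g/\|g\|$ be the next update of $u$. Then $Pg=\|g\|P(u'-u)$, so (2.1) gives
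$$\|Pg_i^{(\ell)}(U_p)\|\le\|g_i^{(\ell)}(U_p)-g\|+\|u'-u\|\le\delta_{i,p}.$$
Sum over $i$ and $\ell$. $\square$

We use the Łojasiewicz gradient inequality [5, p. 92]: *if $f$ is real analytic near $a\in\mathbb R^n$, there are $C>0$ and $\theta\in(0,1)$ such that $|f(x)-f(a)|^\theta\le C\|\nabla f(x)\|$ for all $x$ near $a$.* Through analytic charts, it applies to $\phi$ on $\mathcal M$.

**Lemma 4.2.** $\sum_p d_p<\infty$.

*Proof.* Put $r_p=\phi_*-\phi(U_p)\in[0,1]$. Cover the compact set $\{\phi=\phi_*\}$ by finitely many open neighborhoods of its points on which the gradient inequality holds, and take the largest $C$ and $\theta$. For large $p$ the point $U_p$ lies in their union, so $r_p^\theta\le2kC\,d_p$ by Lemma 4.1. If $d_p>0$, then $r_p>0$ by (3.2), and concavity gives
$$r_p^{1-\theta}-r_{p+1}^{1-\theta}\ \ge\ (1-\theta)\frac{r_p-r_{p+1}}{r_p^{\theta}}\ \ge\ \frac{1-\theta}{4k^2C}\,d_p .$$
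The inequality between the outer terms also holds if $d_p=0$. The left side telescopes. $\square$

By (3.1) and $\lambda_i\le1$, the area $\Delta_p$ is at most either weight. Thus
$$\Delta_p(\delta_{1,p}+\delta_{2,p})\le d_p. \tag{4.1}$$

**Lemma 4.3.** *If $\liminf\Delta_p>0$, then $U_p$ converges to a stationary point with $\lambda_1,\lambda_2>0$.*

*Proof.* By (4.1) and Lemma 4.2, $\sum_p\delta_{i,p}<\infty$. So the components in modes $\ell<k$ converge, and hence so do $v_{1,p}$ and $v_{2,p}$. Their limits span a positive area. The orthogonal step is continuous there, so the components in mode $k$ converge too. The limit is stationary by Lemma 4.1, and its coefficients are positive because $\lambda_{i,p}\ge\Delta_p$. $\square$

### 4.2. The matrix case

For $k=2$ the convergence asserted in [8] does hold.

**Corollary 4.4.** *For a matrix $T$, every admissible run converges to a stationary point.*

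*Proof.* Here $v_{i,p+1}=T^\top Tu_{i,p}^{(2)}/\|Tu_{i,p}^{(2)}\|$, and the denominators are at most $1$. For $p\ge1$ the orthonormal vectors $u_{1,p}^{(2)},u_{2,p}^{(2)}$ lie in the row space of $T$. On that space $T^\top T$ multiplies areas by at least $\sigma^4$, where $\sigma$ is the smallest positive singular value of $T$. So $\Delta_{p+1}\ge\sigma^4$, and Lemma 4.3 applies. $\square$

### 4.3. General case

Let $\mu(T)$ be the maximum of $\langle T,H\rangle$ over unit rank-one tensors $H$. The best rank-one approximation has squared error $\|T\|^2-\mu(T)^2$.

**Theorem 4.5.** *For every real tensor of order $k\ge2$ and every admissible run of Algorithm 1, all accumulation points of $U_p$ are stationary, and exactly one of the following holds.*

(a) *$\Delta_p$ has a positive limit, and $U_p$ converges to a stationary point with $\lambda_1,\lambda_2>0$.*

(b) *The run collapses, and $\phi_*=\lim_p\max_i\|v_{i,p}\|^2\le\mu(T)^2$.*

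*In particular, $U_p$ converges if some $X_p$ is closer to $T$ than the best rank-one approximation.*

*Proof.* Stationarity follows from Lemmas 4.1 and 4.2. By (2.1) and bilinearity of $\wedge$, we have $|\Delta_{p+1}-\Delta_p|\le\delta_{1,p}+\delta_{2,p}$. Hence (4.1) gives
$$\Delta_{p+1}^2\ge\Delta_p^2+2\Delta_p(\Delta_{p+1}-\Delta_p)\ge\Delta_p^2-2d_p .$$
So $\Delta_p^2+2\sum_{1\le q<p}d_q$ is nondecreasing and bounded, and $\Delta_p$ converges. If the limit is positive, Lemma 4.3 gives (a). If it is zero, (b) follows from $\|v_i\|\le\mu(T)$ and this consequence of (3.1):
$$0<\phi-\max_i\|v_i\|^2=(1-t^2)\min_i\lambda_i^2\le\Delta .\qquad\square$$

The area $\Delta$ equals the denominator $\lambda_1\lambda_2-\xi_1\xi_2$ in [8, (2.16)], the formula from which the orthogonal step is derived. Theorem 4.5 therefore proves the convergence claimed in [8] for every admissible run along which that denominator does not tend to zero.

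## 5. Collapsing runs

It remains to see what can happen in case (b). We now drop the normalization $\|T\|=1$.

### 5.1. A counterexample

**Theorem 5.1.** *For every $k\ge3$ there are a tensor of order $k$ and an admissible run for which neither $U_p$ nor $X_p$ converges, although both coefficients $\lambda_{i,p}$ have positive limits.*

*Proof.* Begin with the $3\times2\times3$ tensor whose trilinear form is
$$T(x,z,w)=x_1(4z_1w_1-z_2w_2)+x_2(z_2w_1+z_1w_2)+x_3z_2w_3 .$$
Write $\sim$ for equality up to a positive factor. The upper sign below refers to $i=1$ and the lower to $i=2$. For small $\omega=(\eta,\zeta)$ with $\eta\ne0$, consider the state
$$u_i^{(2)}\sim(1,\eta),\qquad u_i^{(3)}\sim(1,\ \zeta,\ \pm\rho\operatorname{sgn}\eta),\qquad\rho=\sqrt{1+\zeta^2}. \tag{5.1}$$
The two last components are orthogonal. The first components are arbitrary, since the sweep overwrites them.

*One sweep.* Put $\alpha=4-\eta\zeta$ and $\beta=\eta+\zeta$. The sweep computes in turn
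$$u_i^{(1)}\sim(\alpha,\ \beta,\ \pm\rho|\eta|),\qquad u_i^{(2)}\sim(1,\eta'),\qquad v_i\sim(4\alpha+\beta\eta',\ \beta-\alpha\eta',\ \pm\rho|\eta|\eta'),$$
with the same positive factors for both $i$. Here we define
$$\eta'=\frac{\beta-\alpha\zeta+\rho^2\eta}{4\alpha+\beta\zeta},\qquad \zeta'=\frac{\beta-\alpha\eta'}{4\alpha+\beta\eta'} .$$
If $\eta'\neq0$, then $v_i=a\pm b$ with $a\sim(1,\zeta',0)$ and $b\sim(0,0,\operatorname{sgn}\eta')$. These vectors are independent, and the orthogonal step normalizes $(1-t)a\pm(1+t)b$. Orthogonality forces the two summands to have equal length. The new state is therefore (5.1) with $\omega$ replaced by $\Psi(\omega)=(\eta',\zeta')$.

*Admissibility.* The map $\Psi$ is smooth near $0$ and fixes $0$. Its derivative there is
$$J=\frac1{64}\begin{bmatrix}8&-12\\2&7\end{bmatrix},$$
which has norm less than $1/2$ and nonreal eigenvalues $(15\pm\sqrt{-95})/128$. On a small disc about $0$ the denominators above are positive, $\Psi$ is a diffeomorphism onto its image, and $\|\Psi(\omega)\|\le\|\omega\|/2$. The points of the disc whose orbits meet the line $\eta=0$ form a countable union of null sets. Choose $\omega_0$ in the disc outside this union. The run is then admissible, and $\omega_p\to0$.

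*Oscillation.* Suppose that $\eta_p$ eventually has a constant sign. Pass to a subsequence along which $\omega_p/\|\omega_p\|$ tends to a unit vector $\bar\omega$. Along it, $\omega_{p+n}/\|\omega_p\|\to J^n\bar\omega$ for each $n\ge0$. Hence the first coordinates $c_n$ of the vectors $J^n\bar\omega$ do not take both signs.

Since the eigenvalues are nonreal, $c_n=Kr^n\cos(n\psi+\psi_0)$ with $r>0$ and $0<\psi<\pi$. Also $K\ne0$, because $c_0=c_1=0$ would force $\bar\omega=0$. Steps of size $\psi<\pi$ cannot skip an open interval of length $\pi$, so $c_n$ does take both signs. This contradiction shows that $\eta_p$ changes sign infinitely often. Consequently $u_{1,p}^{(3)}$ accumulates at both $(1,0,1)/\sqrt2$ and $(1,0,-1)/\sqrt2$, while $\lambda_{i,p}\to2\sqrt2$.

*The approximations.* To make $X_p$ oscillate as well, use the $6\times4\times3$ tensor
$$\tilde T\big((x,x'),(z,z'),w\big)=T(x,z,w)+T(x',z',w).$$
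Start $H_1$ in the unprimed coordinates and $H_2$ in the primed ones. Each term stays in its own copy, and the computation above is unchanged. Now $X_p$ accumulates at the two distinct tensors
$$2\,e_1\otimes e_1\otimes(1,0,\varepsilon)+2\,e_4\otimes e_3\otimes(1,0,-\varepsilon),\qquad\varepsilon=\pm1 .$$

For $k>3$, insert $k-3$ factors equal to a fixed unit vector $e$ just before the last mode, and start the new components at $e$. The coefficients are positive whenever these components are updated, so they remain equal to $e$. $\square$

### 5.2. Almost all tensors

Oscillation of the approximations is confined to a null set of tensors.

**Theorem 5.2.** *For Lebesgue almost every $T\in\mathbb R^{I_1\times\cdots\times I_k}$, the approximations $X_p$ converge along every admissible run. For these tensors, $U_p$ also converges whenever $\lim X_p$ has rank two.*

*Proof.* By Theorem 4.5 it suffices to show that, for almost every $T$, the $X_p$ of each collapsing run converge to a tensor of rank one.

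Write $H_i=A_i\otimes u_i^{(k)}$, and regard $T$ as a linear map with $v_i=TA_i$. The unit rank-one tensors of order $k-1$ form a manifold of some dimension $m$. Let $\mathcal T_i$ be its tangent space at $A_i$. At any accumulation point of $(U_p,t_p)$, stationarity and (3.1) give
$$TA_1=y_1+ty_2,\quad TA_2=y_2+ty_1,\quad T\mathcal T_i\perp y_i,\quad(1-t^2)\|y_1\|\|y_2\|=0. \tag{5.2}$$
The corresponding tensor $X=A_1\otimes y_1+A_2\otimes y_2$ has norm $\sqrt{\phi_*}>0$. We claim that, for $T$ outside a fixed null set,
$$X=A_i\otimes TA_i\quad\text{and}\quad T\mathcal T_i\perp TA_i\qquad\text{for some }i. \tag{5.3}$$

This is immediate if $y_1=0$ or $y_2=0$. Otherwise $t=\pm1$, and changing the signs of $A_2,y_2,t$ if necessary, we may take $t=1$. If $A_1=A_2$, then (5.3) is again immediate. In the remaining case $A_1,A_2$ are independent, because they are distinct unit tensors with $TA_1=TA_2\ne0$. Equations (5.2) then prescribe the functional $\langle T,\cdot\rangle$ on
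$$\mathcal T_1\otimes y_1+\mathcal T_2\otimes y_2+A_1\otimes\mathbb R^{I_k}+A_2\otimes\mathbb R^{I_k}. \tag{5.4}$$

This sum is direct. Indeed, suppose that $B_1\otimes y_1+B_2\otimes y_2+A_1\otimes a+A_2\otimes b=0$ with $B_i\in\mathcal T_i$. Contracting with $y_1$ shows that $B_1=\gamma A_1+\gamma'A_2$. The condition $TB_1\perp y_1$ gives $\gamma'=-\gamma$, and then $B_1\perp A_1$ gives $\gamma=0$. Likewise $B_2=0$, and so $a=b=0$.

The quadruples $(A_1,A_2,y_1,y_2)$ with nonzero $y_1\perp y_2$ for which (5.4) is direct form a manifold of dimension $2m+2I_k-1$. Each confines $T$ to a smoothly varying affine space of codimension $2m+2I_k$. The tensors $T$ in the remaining case thus lie in a smooth image of a manifold of dimension $I_1\cdots I_k-1$. This is a null set, which proves the claim.

By (5.3), $X/\|X\|$ is a critical point of $H\mapsto\langle T,H\rangle$ on the compact manifold of unit rank-one tensors of order $k$, with critical value $\sqrt{\phi_*}$. For almost every point of a Euclidean space, the squared distance from that point has only nondegenerate critical points on a given submanifold [6, Theorem 6.6]. This applies here because $\|T-H\|^2=\|T\|^2+1-2\langle T,H\rangle$.

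Near such a $T$, the finitely many critical points $H_j(T)$ vary smoothly. The critical values $\langle T,H_j(T)\rangle$ have the distinct gradients $H_j(T)$, so two of them agree only on a null set. Hence for almost every $T$ the critical values are distinct. Then $\phi_*$ determines $X$, and the bounded sequence $X_p$ has a single accumulation point, which has rank one. $\square$

## 6. Conclusion

The unconditional convergence asserted in [8] holds for admissible runs on matrices and fails for every higher order. For arbitrary tensors, one weighted displacement controls both the gain and the gradient, and this shows that every admissible run converges unless it collapses. For almost every tensor, the approximations converge even along collapsing admissible runs. We have not determined whether the unit components must converge in that last case, or whether they converge for every tensor from almost every admissible starting point.

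## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), pp. 5–16.

[3] H. H. Bauschke, M. K. Lal, and X. Wang, *The projection onto the cross*, arXiv:2108.04382.

[4] V. de Silva and L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1084–1127.

[5] S. Łojasiewicz, *Ensembles semi-analytiques*, lecture notes, Institut des Hautes Études Scientifiques, 1965.

[6] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[7] A. Uschmajew, *A new convergence proof for the higher-order power method and generalizations*, arXiv:1407.4586.

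[8] L. Wang and M. T. Chu, *Orthogonal rank-two tensor approximation: a modified high-order power method and its convergence analysis*, draft of February 25, 2013.

[9] L. Wang, M. T. Chu, and B. Yu, *Orthogonal low rank tensor approximation: alternating least squares method and its global convergence*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1–19.

[10] Y. Xu, *On the convergence of higher-order orthogonality iteration*, arXiv:1504.00538.

[11] Y. Yang, *The epsilon-alternating least squares for orthogonal low-rank tensor approximation and its global convergence*, arXiv:1911.10921.

[12] K. Ye and S. Hu, *When geometry meets optimization theory: partially orthogonal tensors*, arXiv:2201.04824.

[13] Z. Zhu and X. Li, *Convergence analysis of alternating projection method for nonconvex sets*, arXiv:1802.03889.
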